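# Multi-Product Pricing with Partial Price Ladders

Claude

*Autonomous unpublished manuscript*

## Abstract

A price ladder forbids certain products from being priced above certain others. Suppose that each of $m$ consumers buys the most expensive product she can afford. Aggarwal, Feder, Motwani and Zhu showed that revenue maximization has a PTAS when the ladder is a total order, and a 1.59-approximation when there is no ladder. We show that partial orders are far harder than both of these extremes.

For every fixed finite profile of budgets, it is NP-hard to tell whether the seller can collect almost every budget in full or can barely beat a single price. Under the Exponential Time Hypothesis, no polynomial-time algorithm has ratio $o(\log m/\log\log m)$, while a single price has ratio $1+\ln m$. For ladders of height $h$ we give an $(h+\ln h+4)$-approximation and prove that ratio $h-\varepsilon$ is NP-hard. Every constant ratio is NP-hard even if the ladder only requires prices to be monotone in two attributes.

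We also answer the question of Aggarwal et al. about production costs. For rank-buying consumers with product-dependent budgets, a total ladder, and costs ordered like the ladder, the approximation threshold for profit is $(1+o(1))\ln m$ unless P = NP.

## 1 Introduction

A company with a large catalogue cannot price each product freely. A car with a better trim should not cost less than the same car with a basic trim, and a phone with more storage should not cost less than the same phone with less. Such rules compare only some pairs of products. They do not say whether a luxury sedan should cost more than a basic truck.

Rusmevichientong, Van Roy and Glynn [16] proposed choosing prices directly from a sample of consumer records, and modeled such rules by a total order on the prices, called a *price ladder*. Aggarwal, Feder, Motwani and Zhu [1] gave approximation algorithms for this setting. For consumers who buy the most expensive affordable product, they obtained a PTAS under a total ladder and an $e/(e-1)$-approximation with no ladder. One might expect a constant ratio for the partial orders between these two cases. We show that, in general, no efficient algorithm does much better than giving all products the same price.

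The model is as follows. There are $n$ products and $m$ explicitly listed consumers. Consumer $j$ has a nonempty list $S_j$ of products and a budget $b_{ij}>0$ for each $i\in S_j$. She ignores all other products. Her budget is *uniform* if it is the same throughout her list. Given prices $P_i\ge 0$, she can afford $i\in S_j$ if $P_i\le b_{ij}$. Under *Max-Buying* she takes the most expensive product she can afford, if there is one. We write $\infty$ for a fixed price above all budgets.

The input also contains a strict partial order $\prec$ on the products. Prices are *feasible* if $P_i\le P_{i'}$ whenever $i\prec i'$, and the goal is to find feasible prices of maximum revenue. Besides this general problem, we study three variants.

1. The ladder has *height* at most $h$: no chain contains more than $h$ products.

2. The ladder comes from *two attributes*: each product has two numerical qualities, and $i\prec i'$ when $i'$ is better in both.

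3. The ladder is total, products have *production costs*, and the goal is profit. Consumers follow *Rank-Buying*: each takes the first affordable product in her own ranking, and her budgets do not increase along that ranking. The revenue version has a PTAS, and the profit version was left open in [1].

Briest and Krysta [3] proved that Max-Buying with a total ladder is strongly NP-hard. Constant ratios are known for Max-Buying with limited supply [1, 10, 11]. Much stronger lower bounds are known for other buying rules, including Min-Buying and Rank-Buying with budgets that disagree with the ranking [3]. For Min-Buying they reach $\log^{1-\varepsilon}(m+n)$ if NP has no quasi-polynomial algorithms [4]; see also [6]. These reductions rely on cheap products drawing consumers away from expensive ones, which cannot happen under Max-Buying. We know of no earlier super-constant lower bound for Max-Buying. Orders and attributes have also been used to restrict consumers' values [7] and lists [5], whereas here they restrict the seller.

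The table summarizes the results. Lower bounds hold for every fixed $\varepsilon>0$, $H>1$ and $h\ge2$. The logarithmic upper bounds come from the standard single-price argument [1]. The algorithm for height $h$ and the lower bounds are the contribution of this paper.

| Model | Upper [Lower] Bounds | Assumption |
|---|---|---|
| Partial ladder & Max-Buying | $1+\ln m$ $\;[\Omega(\log m/\log\log m)]$ | ETH |
| Same, budgets in $[1,H]$ | $1+\ln H$ $\;[1+\ln H-\varepsilon]$ | P ≠ NP |
| Same, height at most $h$ | $h+\ln h+4$ $\;[h-\varepsilon]$ | P ≠ NP |
| Two attributes & Max-Buying | $1+\ln m$ [every constant] | P ≠ NP |
| Total ladder & Rank-Buying & ordered costs | $1+\ln m$ $\;[(1-\varepsilon)\ln m]$ | P ≠ NP |

Section 2 treats general partial ladders and contains the main theorem. Section 3 treats two attributes, and Section 4 treats production costs. Section 5 lists the gaps that remain.

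## 2 Max-Buying with a Partial Price-Ladder

A *profile* is a sequence of rationals $\beta_1\ge\dots\ge\beta_J>0$. Its total budget and its single-price revenue are
$$W=\sum_j\beta_j,\qquad F=\max_j\, j\beta_j .$$
The profile of an instance consists of the largest budget of each consumer. No prices earn more than $W$. A single price is feasible for every ladder, and the best one earns $F$. We recall the usual comparison.

**Lemma 1** *Every profile has $W\le(1+\ln J)F$. If its entries lie in $[1,H]$, then $W\le(1+\ln H)F$.*

**Proof:** The first bound follows from $\beta_j\le F/j$. For the second, $J\le F$, and at most $F/x$ entries are at least $x$. Hence $W\le F+\int_1^H (F/x)\,dx$. □

### 2.1 An Algorithm for Ladders of Bounded Height

A ladder of height $h$ splits into $h$ antichains. Running the algorithm of [1] on each and keeping the best gives ratio $he/(e-1)$. We now remove the factor $e/(e-1)$, up to lower-order terms.

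Let $p_1<\dots<p_L$ be the distinct budgets, and put $p_0=0$ and $p_{L+1}=\infty$. Rounding all prices up to these values preserves feasibility and does not reduce revenue. We add ladder constraints to a linear program like that of [1]:

$$
\begin{aligned}
\text{Maximize:}\quad&\textstyle\sum_j\sum_{l=1}^{L}(p_l-p_{l-1})\,z_{jl}\\
\text{subject to:}\quad&\textstyle\sum_{t=0}^{L+1}x_{it}=1&&(1)\\
&\textstyle\sum_{t\le l}x_{it}\ge\sum_{t\le l}x_{i't}\quad\text{for all } i\prec i' \text{ and all } l&&(2)\\
&\textstyle z_{jl}\le\sum_{i\in S_j}\ \sum_{t:\,p_l\le p_t\le b_{ij}}x_{it}&&(3)\\
&x_{it}\ge0,\qquad 0\le z_{jl}\le1 .
\end{aligned}
$$

In an integral solution, $x_{it}$ records that $P_i=p_t$, and $z_{jl}$ records that consumer $j$ pays at least $p_l$. The program is therefore a relaxation.

Take an optimal solution. Define the quantile function of product $i$ by
$$\phi_i(s)=\min\Big\{p_l:\ \sum_{t\le l}x_{it}\ge s\Big\}\quad\text{for } s\le1,$$
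and $\phi_i(s)=\infty$ for $s>1$. Each $\phi_i$ is nondecreasing. By (2), $\phi_i\le\phi_{i'}$ whenever $i\prec i'$.

Independent quantiles, as in [1], would violate the ladder. One common quantile, as in dependent rounding [2], could make all of a consumer's products succeed or fail together. We instead draw independent quantiles from windows that slide together.

Let $d(i)\in\{0,\dots,h-1\}$ be the size of a longest chain strictly below $i$, and let $C=\lceil\ln 2h\rceil$. Choose $\theta$ uniformly from $[-h/C,\,1]$. Independently for each product, choose $s_i$ uniformly from the window
$$\Big[\theta+\frac{d(i)}C,\ \theta+\frac{d(i)+1}C\Big],$$
and set $P_i=\phi_i(s_i)$.

**Theorem 1** *Max-Buying with a ladder of height at most $h$ has a deterministic polynomial-time $(h+\ln h+4)$-approximation.*

**Proof:** If $i\prec i'$, then $d(i)<d(i')$. Hence $s_i\le s_{i'}$ and $P_i\le P_{i'}$, so the prices are feasible.

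Fix $j$ and $l$. For $i\in S_j$, the set $\{s\in(0,1]:p_l\le\phi_i(s)\le b_{ij}\}$ is an interval. By (3), these intervals have subintervals $I_i$ of total length exactly $z_{jl}$. Let $\mu_{jl}(\theta)\le1$ be the sum over $i$ of the length of the part of $I_i$ inside the window of $i$.

Consumer $j$ pays at least $p_l$ if $s_i\in I_i$ for some $i$. Given $\theta$, independence and concavity show that this has probability at least
$$1-e^{-C\mu_{jl}(\theta)}\ \ge\ (1-e^{-C})\,\mu_{jl}(\theta).$$

A fixed point of $(0,1]$ lies in the window of $i$ with probability $\frac{1/C}{1+h/C}=\frac1{h+C}$. Thus $\mathbb E\,\mu_{jl}(\theta)=z_{jl}/(h+C)$. Summing over $j$ and $l$ bounds the ratio by
$$\frac{h+C}{1-e^{-C}}=h+C+\frac{h+C}{e^C-1}\le h+C+2\le h+\ln h+4,$$
where we used $C\le h$ and $e^C\ge2h$.

The function $\sum_{j,l}(p_l-p_{l-1})\mu_{jl}(\theta)$ is piecewise linear with polynomially many pieces, so we can find a $\theta$ that maximizes it. For that $\theta$ the prices are independent. We fix them one at a time by conditional expectations. □

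### 2.2 Negative Result for General Ladders

All our reductions start from Label Cover. An instance consists of a bipartite multigraph $(U,V,E)$ that is regular on each side, a label set $\Sigma_u$ for each $u\in U$, and a common label set $\Sigma'$ for $V$. Each edge $e=(u,v)$ has a map $\pi_e:\Sigma_u\to\Sigma'$. A labeling $\sigma$ satisfies $e$ if $\pi_e(\sigma(u))=\sigma(v)$. The *value* is the largest fraction of edges satisfied by a labeling.

**Theorem 2 (Moshkovitz and Raz [15]; Dinur and Steurer [9])** *For every $\alpha>0$ there is an integer $c$ with the following property. Given a 3SAT formula of sufficiently large size $N$ and an integer $2\le K\le N$, one can construct in time $(N2^{K^\alpha})^c$ a Label Cover instance with*
$$|E|\le N^c,\qquad|\Sigma_u|\le2^{cK^\alpha},\qquad|\Sigma'|\le K^c .$$
*Its value is $1$ if the formula is satisfiable, and at most $1/K$ otherwise.*

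This is the construction of [15] with soundness $\rho=K^{-\gamma}/4$, for a small constant $\gamma$, repeated in parallel $t=\lceil4/\gamma\rceil$ times. By [9, Corollary 1.3], the repeated instance has soundness $(4\rho)^{t/4}\le 1/K$. If the maps are partial, we delete from $\Sigma_u$ each label on which an incident map is undefined. An empty $\Sigma_u$ then certifies that the formula is unsatisfiable.

For a prime $q$, identify $\Sigma'$ with a subset of $\mathbb F_q^d$, with $d$ minimal, and let $\mathcal G_q$ be the set of affine maps $\mathbb F_q^d\to\mathbb F_q$. Then $|\mathcal G_q|\le q^2|\Sigma'|$. The values of a random $g\in\mathcal G_q$ at distinct labels are uniform and pairwise independent. We need two standard facts.

**Lemma 2** *Let $r\ge1$.*

*(a) If $\Lambda\subseteq\Sigma'$ and $|\Lambda|\ge r$, then a random $g\in\mathcal G_q$ has no zero in $\Lambda$ with probability at most $q/r$.*

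*(b) Suppose the value is at most $\delta$. Give labels $\sigma(u)$ to some vertices of $U$, and a set $\Lambda(v)\subseteq\Sigma'$ to each $v\in V$. At most an $r\delta$ fraction of the edges $e=(u,v)$ have $u$ labeled, $\pi_e(\sigma(u))\in\Lambda(v)$ and $|\Lambda(v)|<r$.*

**Proof:** For (a), the number of zeros has mean $|\Lambda|/q$ and variance at most its mean. Apply Chebyshev's inequality. For (b), label each $v$ by a random member of $\Lambda(v)$, if there is one. Each edge in question is then satisfied with probability at least $1/r$. □

The obstacle to a reduction is transitivity. Suppose that products stand for labels and that inconsistent labels are made comparable. A wrong label may then lie between two correct ones and force them into conflict. We avoid this by indexing each product with a sequence of guesses about the labeling, each of which is rarely true. A product is placed above the branches whose next guess it would confirm.

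Fix an integer $k\ge1$, a number $\varepsilon\le1/2$ with $1/\varepsilon$ a positive integer, and a profile $\beta_1\ge\dots\ge\beta_J$ with parameters $W$ and $F$. Choose a prime $q\in[k/\varepsilon,2k/\varepsilon]$, and put
$$r=q/\varepsilon,\qquad\delta=\varepsilon^3/(2k^2).$$
Then $q/r=\varepsilon$ and $r\delta\le\varepsilon/k$.

A *guess* is an element of $X=V\times\mathcal G_q$. The guess $(v,g)$ is *true* under a labeling $\sigma$ if $g(\sigma(v))=0$. For $a\in\Sigma_u$, the pair $(u,a)$ *confirms* $(v,g)$ if $g(\pi_e(a))=0$ for some edge $e=(u,v)$. The pricing instance is as follows.

- **Products.** There is a product $(Z,u,a,j)$ for each sequence $Z$ of fewer than $k$ guesses, each $u\in U$, each $a\in\Sigma_u$ and each $j\le J$.

- **Ladder.** We set $(Z',u',a',j')\prec(Z,u,a,j)$ if $Z'$ begins with $Zx$ for some guess $x$ that $(u,a)$ confirms. This relation is transitive. Sequences get strictly longer down a chain, so the height is at most $k$.

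- **Consumers.** There is a *block* for each triple $(t,Y,u)$ with $0\le t<k$, $Y\in X^k$ and $u\in U$. Let $Z$ consist of the first $t$ guesses of $Y$. The block contains $J$ consumers. The $j$th has uniform budget $\beta_j$ and list $\{(Z,u,a,j):a\in\Sigma_u\}$.

Let $Q=k|X|^k|U|$ be the number of blocks.

**Lemma 3** *If the Label Cover value is $1$, some feasible prices earn at least $(1-\varepsilon)QW$.*

**Proof:** Let $\sigma$ satisfy every edge. Set
$$P(Z,u,a,j)=\begin{cases}0&\text{if } Z \text{ contains a true guess},\\ \beta_j&\text{if it does not, and } a=\sigma(u),\\ \infty&\text{otherwise.}\end{cases}$$
Suppose $(Z,u,a,j)$ has a finite price. Either $Z$ contains a true guess, or $a=\sigma(u)$ and every guess confirmed by $(u,a)$ is true. In both cases every product below it has price $0$. So the prices are feasible.

In a random block, $Z$ contains a true guess with probability at most $k/q\le\varepsilon$. In all other blocks, each consumer can afford exactly one product and pays her full budget. □

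**Lemma 4** *If the value is at most $\delta$, all feasible prices earn at most $Q\big(F+(1+3\varepsilon)W/k\big)$.*

**Proof:** Fix feasible prices. For a sequence $Z$ of at most $k$ guesses, let $\Phi(Z)$ be the highest price of a product whose sequence begins with $Z$, or $0$ if there is no such product. Then $\Phi(Z)\ge\Phi(Zx)$ for every guess $x$. Moreover, by feasibility,
$$\Phi(Z)\ \ge\ P(Z,u,a,j)\ \ge\ \Phi(Zx)\qquad\text{whenever $(u,a)$ confirms $x$.}\tag{4}$$

Consider a block with sequence $Z$. Its consumers with $\beta_j\ge\Phi(Z)$ pay at most $\Phi(Z)$ each, and hence at most $F$ together. It remains to prove the following for each fixed $j$: in a random block, the probability that $\beta_j<\Phi(Z)$ and the $j$th consumer buys is at most $(1+3\varepsilon)/k$.

Call a guess $x$ *critical* for $Z$ if $\Phi(Z)>\beta_j\ge\Phi(Zx)$. Let $\rho(Z)$ be the fraction of guesses that are critical for $Z$. Along the prefixes of any $Y\in X^k$, the function $\Phi$ is nonincreasing, so at most one of the $k$ steps is critical. In a random block, the guess that follows $Z$ in $Y$ is uniform given $Z$. Therefore
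$$\mathbb E\,\rho(Z)\le1/k.\tag{5}$$

Now fix a sequence $Z$ with $\Phi(Z)>\beta_j$. For $v\in V$, define
$$\Lambda(v)=\{y\in\Sigma':\ \text{every guess $(v,g)$ with $g(y)=0$ is critical for } Z\}.$$
If $|\Lambda(v)|\ge r$, then by Lemma 2(a) at least a $1-\varepsilon$ fraction of the guesses at $v$ are critical. So such vertices form at most a $\rho(Z)/(1-\varepsilon)$ fraction of $V$.

Call $u$ *open* if $P(Z,u,a,j)\le\beta_j$ for some $a$, and let $\sigma(u)$ be one such label. The $j$th consumer of a block with sequence $Z$ and vertex $u$ buys exactly when $u$ is open. If $u$ is open, (4) shows that every guess confirmed by $(u,\sigma(u))$ is critical. Hence $\pi_e(\sigma(u))\in\Lambda(v)$ for every edge $e=(u,v)$.

By regularity and Lemma 2(b), the fraction of open vertices is at most $\rho(Z)/(1-\varepsilon)+r\delta$. Averaging over $Z$ and using (5), the required probability is at most
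$$\frac1{(1-\varepsilon)k}+\frac\varepsilon k\le\frac{1+3\varepsilon}k .\qquad\square$$

We can now state the main theorem. The Exponential Time Hypothesis (ETH) [13] implies that 3SAT on $\nu$ variables cannot be solved in time $2^{o(\nu)}$.

**Theorem 3** *The following hold for Max-Buying with a partial ladder and every fixed $\varepsilon>0$, even when all budgets are uniform.*

*(a) Fix any profile, with parameters $W$ and $F$. Given an instance whose profile consists of $Q$ copies of it, it is NP-hard to distinguish $OPT\ge(1-\varepsilon)QW$ from $OPT\le(1+\varepsilon)QF$.*

*(b) For fixed $H>1$ and budgets in $[1,H]$, approximation within $1+\ln H-\varepsilon$ is NP-hard.*

*(c) For fixed $h\ge2$ and height at most $h$, approximation within $h-\varepsilon$ is NP-hard.*

*(d) Under ETH, there is a constant $c_0>0$ such that no polynomial-time algorithm has ratio $c_0\ln m/\ln\ln m$ for all large $m$.*

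*(e) Unless NP has quasi-polynomial-time algorithms, no polynomial-time algorithm has ratio $(\ln m)^{1-\varepsilon}$ for all large $m$.*

**Proof:** Apply Theorem 2 with $\alpha=1/4$ and $K=1/\delta$, followed by the construction above. If $k$, $\varepsilon$ and the profile are fixed, this takes polynomial time.

For (a), decrease $\varepsilon$ so that $1/\varepsilon$ is an integer and at least $2$, and take $k\ge3W/(\varepsilon F)$.

For (b), we may assume that $H$ is rational. Apply (a) to $\beta_j=\min(H,J/j)$. Here $F=J$, and $W/J\to1+\ln H$ as $J\to\infty$.

For (c), take $k=h$ and $\beta_j=1/j$, with $J$ large enough that $W\ge h/\varepsilon$. Since $F=1$, the gap between Lemmas 3 and 4 is at least $(1-\varepsilon)h/(1+4\varepsilon)$. This tends to $h$ as $\varepsilon\to0$.

For (d) and (e), run the construction with $\varepsilon=1/2$, $\beta_j=1/j$ and $J=3^k$, where $k\le N^{1/4}$. Then $K=16k^2\le N$ for large $N$. Since $F=1$ and $W\ge k$, the gap is at least $k/7$. Also $|X|=N^{O(1)}$, so both the size of the instance and the time to build it are $2^{O(k\log N)}$.

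Take $k=\lfloor N^{1/4}\rfloor$. Then $\ln m=O(k\ln k)$, so the gap is $\Omega(\ln m/\ln\ln m)$. A polynomial-time algorithm with a ratio below this gap would decide 3SAT in time $2^{O(N^{1/4}\log N)}$. This is $2^{o(\nu)}$, because a formula has only $O(\nu^3)$ distinct clauses. This proves (d).

Take instead $k=\lceil(\ln N)^s\rceil$ for a large constant $s$. The reduction is then quasi-polynomial, and the gap is $\Omega\big((\ln m)^{s/(s+1)}\big)$. This proves (e). □

Theorem 3 holds for every rule under which a consumer buys one affordable product on her list whenever there is one. The consumers counted in Lemma 3 have only one choice, and in Lemma 4 no such rule pays more than Max-Buying.

## 3 Max-Buying with Two Attributes

One attribute with distinct values gives a total ladder, and hence a PTAS [1]. We show that a second attribute rules out every constant ratio. The reduction composes a covering gadget of the kind used by Lund and Yannakakis [14] with itself, following the recursive approach of Halperin and Krauthgamer [12].

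Fix an integer $D\ge1$ and take a Label Cover instance from Theorem 2 with $K=(D+5)^2$. Put $\delta=1/K$ and $M=\max_u|\Sigma_u|$. Order $U$ and each label set arbitrarily. Use the profile $\beta_j=1/j$, with $J$ large enough that
$$W\ge D^2(2M)^D.\tag{6}$$

A *slot* is a sequence $s=(u_1,a_1,\dots,u_D,a_D)$ with $a_t\in\Sigma_{u_t}$. Write $s\prec s'$ if the first entry in which they differ is a label, and that label is smaller in $s$. The products are the pairs $(s,j)$ with $j\le J$, and $(s,j)\prec(s',j')$ exactly when $s\prec s'$.

This ladder comes from two attributes. Sort the products lexicographically twice, the second time reversing the order of $U$ and of the indices $j$. One product precedes another in both sortings exactly when it is below it in the ladder.

A *test* is a triple $(e,e',g)$, where the edges $e=(u,v)$ and $e'=(u',v)$ share their endpoint in $V$, and $g\in\mathcal G_2$. It *accepts* the pairs $(u,a)$ with $g(\pi_e(a))=0$ and the pairs $(u',a')$ with $g(\pi_{e'}(a'))=1$. A sequence of $D$ tests accepts a slot if its $t$th test accepts $(u_t,a_t)$ for every $t$.

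For each sequence of $D$ tests, create a block of $J$ consumers. The $j$th has uniform budget $\beta_j$, and her list contains $(s,j)$ for every accepted slot $s$. A block accepts at most $(2M)^D$ slots.

**Lemma 5** *Suppose the Label Cover value is at most $\delta$. For any antichain $\mathcal A$ of slots, a random block accepts a member of $\mathcal A$ with probability at most $5/(D+5)$.*

**Proof:** We prove the bound $w_t=5/(t+5)$ for slots made of $t\le D$ pairs, by induction on $t$. The case $t=0$ is trivial.

Let $t\ge1$. Since $\mathcal A$ is an antichain, all its members that begin with $u$ have the same first label. Call it $\sigma(u)$, choosing it arbitrarily if there are no such members. Deleting the first pair from these members gives an antichain $\mathcal A_u$.

Fix the last $t-1$ tests. Let $U'$ be the set of vertices $u$ for which they accept a member of $\mathcal A_u$, and let $\lambda=|U'|/|U|$. By induction, $\mathbb E\lambda\le w_{t-1}$. A member of $\mathcal A$ is accepted exactly when the first test satisfies one of the events
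$$\{u\in U',\ g(\pi_e(\sigma(u)))=0\},\qquad\{u'\in U',\ g(\pi_{e'}(\sigma(u')))=1\}.$$
Each event has probability $\lambda/2$.

The vertices $u,u'$ are independent and identically distributed given $v$, so both lie in $U'$ with probability at least $\lambda^2$. Their projected labels agree with probability at most $\delta$. Otherwise, labeling each $v$ through a random incident edge would satisfy more than a $\delta$ fraction of the edges in expectation. When the projected labels differ, their images under $g$ are independent. So both events occur with probability at least $(\lambda^2-\delta)/4$.

Their union therefore has probability at most $f(\lambda)=\lambda-\lambda^2/4+\delta/4$. The function $f$ is concave and increasing on $[0,1]$, and $\delta\le w_{t-1}^2/5$. Hence
$$\mathbb E f(\lambda)\le f(w_{t-1})\le w_{t-1}-w_{t-1}^2/5\le w_t.\qquad\square$$

**Theorem 4** *Max-Buying with uniform budgets and a two-attribute ladder is NP-hard to approximate within any constant. For fixed $0<\varepsilon<1$, it has no polynomial-time $(\ln\ln m)^{1-\varepsilon}$-approximation unless $\mathrm{NP}\subseteq\mathrm{DTIME}(N^{O(\log\log N)})$.*

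**Proof:** Suppose first that $\sigma$ satisfies every edge. Call a slot *correct* if $a_t=\sigma(u_t)$ for all $t$, and give price $\beta_j$ to $(s,j)$ for each correct $s$. In any other slot, find the first $t$ with $a_t\ne\sigma(u_t)$. Price all products of the slot at $0$ if $a_t<\sigma(u_t)$, and at $\infty$ otherwise.

To check feasibility, let $s\prec s'$ first differ in the labels $a_t<a_t'$. If they have a wrong label before position $t$, their prices are equal. If not, either $a_t<\sigma(u_t)$ and $s$ is priced at $0$, or $a_t'>\sigma(u_t)$ and $s'$ is priced at $\infty$.

Every test accepts $(u,\sigma(u))$ or $(u',\sigma(u'))$. So every block accepts a correct slot and pays $W$.

Suppose now that the value is at most $\delta$, and fix feasible prices. Let $\ell(s)$ be the highest price in any slot below $s$, or $0$ if there is none. For each $j$, the set
$$\mathcal A_j=\{s:\ \ell(s)\le\beta_j/D<P(s,j)\}$$
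is an antichain. We divide the purchases of products $(s,j)$ into three classes and bound the average revenue per block from each.

1. Purchases at a price of at most $\beta_j/D$ contribute at most $W/D$.

2. Purchases with $s\in\mathcal A_j$ contribute at most $5W/D$, by Lemma 5.

3. Every other purchase has $\beta_j/D<\ell(s)\le P(s,j)\le\beta_j$. For a fixed slot $s$, at most $1/\ell(s)$ indices $j$ satisfy this, and each has $\beta_j<D\ell(s)$. So each accepted slot contributes at most $D$. By (6), the total is at most $D(2M)^D\le W/D$.

The gap is thus at least $D/7$. For constant $D$, both $M$ and $J$ are bounded by constants, and the reduction takes polynomial time.

For the second claim, take $D=\lfloor(\ln\ln N)^{1-\varepsilon/2}\rfloor$ and $\alpha=\varepsilon/8$. The right side of (6) is $2^{O(D^{1+\varepsilon/4})}=(\ln N)^{o(1)}$, so $J=N$ suffices. The instance has size $N^{O(D)}$, and $\ln\ln m=(1+o(1))\ln\ln N$. For large $N$, the gap $D/7$ exceeds $(\ln\ln m)^{1-\varepsilon}$. □

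## 4 Rank-Buying with Price-Ladder and Production Costs

We return to a total ladder $P_1\ge\dots\ge P_n$, now with costs $c_1\ge\dots\ge c_n\ge0$. A sale of product $i$ earns its *margin* $P_i-c_i$.

Giving every product the same margin $\mu>0$ respects the ladder. It earns $\mu$ from each consumer $j$ with $\max_{i\in S_j}(b_{ij}-c_i)\ge\mu$, and no sale to her can earn more than this maximum. Applying Lemma 1 to the positive maxima shows that the best common margin is a $(1+\ln m)$-approximation.

For the lower bound, we space the costs so widely that the ladder permits all relevant margins. A highly ranked product with a small margin can then block a more profitable sale. Blocking of this kind drives the reductions in [3]. Charging a Label Cover solution for using many labels is also standard; see [8].

Fix $\varepsilon\le1/2$ with $1/\varepsilon$ a positive integer, and let $c$ be the constant of Theorem 2 for $\alpha=1/4$. Put
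$$J=N^{(c+1)/\varepsilon},\qquad\beta_j=\frac1{j+1/\varepsilon},\qquad W=\sum_{j\le J}\beta_j=\ln J-O(1).$$
Choose a prime $q\in[1/\varepsilon,2/\varepsilon]$. Let $r=\lceil qW/\varepsilon\rceil$ and $K=\lceil rW/\varepsilon\rceil=O(\log^2N)$. Theorem 2 gives, in polynomial time, a Label Cover instance with soundness $\delta=1/K$.

- **Products.** There is a product $(j,u,a)$ for each $j\le J$, $u\in U$ and $a\in\Sigma_u$. We call $j$ its *index*. Number the products $1,\dots,n$ with larger indices first, and let $c_i=2(n-i+1)$.

- **Consumers.** There is a block of $J$ consumers for each edge $e=(u,v)$ and each $g\in\mathcal G_q$. The list of the $j$th contains two kinds of products. Her *targets* are the products $(j,u,a)$ with $a\in\Sigma_u$. Her *blockers* are the products $(j',u',a')$ with $j'>j$ such that $g(\pi_{e'}(a'))=0$ for some edge $e'=(u',v)$.

- **Rankings and budgets.** Each consumer ranks her list in ladder order, most costly first. Her budget for a listed product $i$ of index $j'$ is $c_i+\beta_{j'}$.

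Consecutive costs differ by $2$, so budgets decrease along every ranking, as the model requires. One may also rank the unlisted products last with budget $0$, as in [1]. This does not affect the proof.

**Theorem 5** *Consider profit maximization for Rank-Buying with product-dependent budgets, a total ladder, and costs ordered like the ladder. A common margin achieves ratio $1+\ln m$. For every fixed $\varepsilon>0$, approximation within $(1-\varepsilon)\ln m$ is NP-hard.*

**Proof:** The upper bound was shown above. Suppose $\sigma$ satisfies every edge. Give $(j,u,a)$ margin $\beta_j$ if $a=\sigma(u)$, and margin $2$ otherwise. These prices respect the ladder. If $g(\sigma(v))\ne0$, no consumer in the block can afford a blocker, and the $j$th yields profit $\beta_j$. The average profit per block is at least $(1-\varepsilon)W$.

Now suppose the value is at most $\delta$, and fix any prices. Call $(j,u,a)$ *active* if its margin is at most $\beta_j$. Each consumer buys the first active product on her list.

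In a given block, all consumers who buy blockers buy products of the same index $j^*$. It is the largest index of an active blocker in the block. There are fewer than $j^*$ such consumers, so they yield at most $j^*\beta_{j^*}\le1$ together.

To bound the profit from targets, define
$$\Lambda_j(v)=\{\pi_{e'}(a'):\ e'=(u',v)\in E,\ (j',u',a')\text{ is active for some } j'\ge j\}.$$
These sets shrink as $j$ grows, and $\Lambda_{J+1}(v)=\emptyset$. The $j$th consumer buys a target only if $g$ has no zero in $\Lambda_{j+1}(v)$ and some $(j,u,a)$ is active. She then yields at most $\beta_j$. There are three cases.

1. Suppose $|\Lambda_{j+1}(v)|\ge r$. By Lemma 2(a), she buys a target with probability at most $q/r$ over $g$. This case contributes at most $Wq/r\le\varepsilon$ per block on average.

2. Suppose $|\Lambda_{j+1}(v)|<r\le|\Lambda_j(v)|$. For each $v$, this holds for at most one $j$. This case contributes at most $\beta_1\le\varepsilon$.

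3. Suppose $|\Lambda_j(v)|<r$. For this $j$, label each $u$ that has an active product $(j,u,a)$ with one such $a$. Then $\pi_e(a)\in\Lambda_j(v)$ on every edge $e=(u,v)$. By Lemma 2(b), this case contributes at most $Wr\delta\le\varepsilon$.

So the average profit per block is at most $1+3\varepsilon$.

For large $N$ there are at most $N^{c+1}=J^\varepsilon$ blocks, and hence $\ln m\le(1+\varepsilon)\ln J$. The gap is at least
$$\frac{(1-\varepsilon)W}{1+3\varepsilon}\ge(1-O(\varepsilon))\ln m.$$
The instance is built in polynomial time. Rescaling $\varepsilon$ gives the theorem. □

## 5 Conclusion and Open Problems

The approximation scheme of [1] depends on the ladder being total and on the objective being revenue. With a general partial ladder, a single price has the best possible ratio for every fixed budget range, unless P = NP. With a total ladder and ordered production costs, a common margin is asymptotically best possible under the same assumption.

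Several gaps remain. For general partial ladders, our bounds in terms of $m$ differ by a factor of $\log\log m$, and under P ≠ NP alone we exclude only constant ratios. For height $h$, we do not know whether the additive $\ln h$ is necessary. The widest gap is for two attributes, where we know neither a sublogarithmic algorithm nor a lower bound beyond Theorem 4. Finally, Theorem 5 uses budgets that vary between products and margins that are very small relative to costs. It would be useful to determine the best ratio as a function of the ratio of cost to margin.
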